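# A Short Proof of the Learning Rates for Supervised and Semi-Supervised Huber Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Wang, Peng, Li and Yin obtained high-probability learning rates for regularized Huber regression in a reproducing kernel Hilbert space, with and without unlabeled data. We prove both of their theorems by one short, self-contained argument. A single deviation bound, applied to the estimator and to the population regularized function, reduces the analysis to a scalar quadratic inequality. No empirical operator is inverted, and neither the norm of the estimator nor the largest label has to be bounded in advance. The argument also improves the dependence on the robustification parameter.

**Keywords:** Huber regression; reproducing kernel Hilbert space; unlabeled data; learning rates

**MSC:** 62J02; 62G08

## 1. Introduction

A few large residuals can dominate a least squares fit. Huber's loss [1] limits their influence by growing only linearly beyond a threshold. Its use in nonparametric regression has been studied in [2–4], among other works.

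Unlabeled inputs can help a kernel method when the regression function lies outside the hypothesis space. One way to use them is to give them the label zero and rescale the observed labels. This device appears in [5–7] for least squares and in [8] for minimum error entropy. Wang, Wang, Peng, Li and Yin [9] applied it to Huber regression, and their results are the subject of this paper.

Let $\mathcal X$ be a compact subset of a Euclidean space, and let $(X,Y)$ have law $\rho$ on $\mathcal X\times\mathbb R$. The target is $f^*(x)=\mathbb E(Y\mid X=x)$. We write $\rho_{\mathcal X}$ for the law of $X$, and $\langle\cdot,\cdot\rangle_\rho$ and $\|\cdot\|_\rho$ for the inner product and norm of $L^2_{\rho_{\mathcal X}}$. Let $K$ be a Mercer kernel, normalized as in [9] by $\sup_xK(x,x)=1$, and put $K_x=K(x,\cdot)$. Its reproducing kernel Hilbert space $\mathcal H_K$ is separable, and
$$f(x)=\langle f,K_x\rangle_K,\qquad \|f\|_\rho\le\|f\|_\infty\le\|f\|_K\qquad(f\in\mathcal H_K).$$

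For $\sigma>0$, the Huber loss is
$$\ell_\sigma(u)=\begin{cases}u^2,&|u|\le\sigma,\\ 2\sigma|u|-\sigma^2,&|u|>\sigma.\end{cases}$$
A sample $D=\{(x_i,y_i)\}_{i=1}^N$ of independent copies of $(X,Y)$ and a parameter $\lambda>0$ determine the estimator
$$f_{D,\lambda}=\arg\min_{f\in\mathcal H_K}\big\{\mathcal E_D(f)+\lambda\|f\|_K^2\big\},\qquad \mathcal E_D(f)=\frac1N\sum_{i=1}^N\ell_\sigma(y_i-f(x_i)).\tag{1}$$
The objective is continuous and strongly convex, so it has a unique minimizer.

The analysis in [9] represents (1) through the inverse of a regularized empirical covariance operator. That inverse is controlled by a product estimate, which rests on the second order decomposition of [10,11], and by the Cordes inequality for square roots of operators. The departure from least squares is controlled by bounds on $\|f_{D,\lambda}\|_K$ and $\max_i|y_i|$. For least squares itself, Mourtada and Rosasco [12] gave an elementary analysis by exchangeability and operator convexity. It yields bounds in expectation for targets in $\mathcal H_K$, so it does not cover the results of [9].

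We keep the viewpoint of [9] that Huber regression is a perturbation of least squares, and we simplify the proof by two observations. First, the perturbation is bounded by the Huber loss itself, which the estimator keeps small. Second, testing the optimality condition against the error gives two scalar inequalities that together bound the error. The only probabilistic tool is a classical inequality for sums of independent vectors, whose short proof is included.

## 2. Assumptions and Main Results

The integral operator $L_Kv=\int v(x)K_x\,d\rho_{\mathcal X}(x)$ maps $L^2_{\rho_{\mathcal X}}$ into $\mathcal H_K$. On each of these spaces it is positive and self-adjoint, with norm at most one. The reproducing property gives
$$\langle L_Kv,g\rangle_K=\langle v,g\rangle_\rho\qquad(v\in L^2_{\rho_{\mathcal X}},\ g\in\mathcal H_K).\tag{2}$$

We use the three assumptions of [9]. The *regularity condition* is
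$$f^*=L_K^rh\quad\text{for some }r>0,\ h\in L^2_{\rho_{\mathcal X}}.\tag{3}$$
The *capacity condition* is that, for some $C>0$ and $0<s\le1$,
$$\mathcal N(\lambda):=\operatorname{Trace}\big((L_K+\lambda I)^{-1}L_K\big)\le C\lambda^{-s}\quad\text{for all }\lambda>0.\tag{4}$$
The *moment condition* is that, for some $t,M>0$,
$$\mathbb E(|Y|^q\mid X)\le\tfrac12\,q!\,t^2M^{q-2}\quad\text{for all integers }q\ge2.\tag{5}$$

We may assume $C\ge1$. Throughout, $0<\delta<1$ and $\sigma>0$ are arbitrary, and
$$\tau=\log\frac8\delta,\qquad B=\max\{1,t,M\},\qquad C_0=(8BC)^4(1+\|h\|_\rho).$$

### 2.1. Convergence with Labeled Data

**Theorem 1** ([9], Theorem 1)**.** *Assume (3)–(5), and let*
$$\lambda=\begin{cases}N^{-\frac1{1+s}},&0<r<\frac12,\\[2pt] N^{-\frac1{s+2\min\{1,r\}}},&r\ge\frac12.\end{cases}$$
*With probability at least $1-\delta$,*
$$\|f_{D,\lambda}-f^*\|_\rho\le6C_0\max\Big\{\lambda^{\min\{r,1\}},\ \frac{(\log N)^4}{\sigma\lambda^{3/2}}\Big\}\tau^4.\tag{6}$$

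**Remark 1.** Proposition 1 below shows that the second entry of the maximum can be replaced by $1/(\sigma\sqrt\lambda)$. The rate $\lambda^{\min\{r,1\}}$ therefore holds once $\sigma\ge\lambda^{-\min\{r,1\}-1/2}$. Corollary 1 of [9] requires $\sigma\ge\lambda^{-r-3/2}(\log N)^4$.

### 2.2. Convergence with Additional Unlabeled Data

Let $\tilde x_1,\dots,\tilde x_{\tilde N}$ be independent copies of $X$, independent of $D$. Put $m=N+\tilde N$ and define $D^*=\{(x_i^*,y_i^*)\}_{i=1}^m$ by
$$(x_i^*,y_i^*)=\begin{cases}(x_i,\frac mNy_i),&i\le N,\\ (\tilde x_{i-N},0),&i>N.\end{cases}\tag{7}$$
The estimator $f_{D^*,\lambda}$ is given by (1), with the average taken over these $m$ pairs.

**Theorem 2** ([9], Theorem 2)**.** *Assume (3)–(5) with $0<r\le1$ and $r+s\ge\frac12$. Let*
$$\lambda=N^{-\frac1{2r+s}},\qquad \tilde N\ge\max\big\{N^{\frac{s+1}{2r+s}}-N+1,\,1\big\},\qquad \Delta=\frac m{\lambda N}+\Big(\frac mN\Big)^2.$$
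*With probability at least $1-\delta$,*
$$\|f_{D^*,\lambda}-f^*\|_\rho\le6C_0\max\Big\{N^{-\frac r{2r+s}},\ \frac{\Delta(\log N)^4}{\sigma\sqrt\lambda}\Big\}\tau^4.\tag{8}$$

**Remark 2.** By Proposition 1, the factor $\Delta(\log N)^4$ can be replaced by $m/N$. The rate $N^{-r/(2r+s)}$ therefore holds once $\sigma\ge(m/N)\lambda^{-r-1/2}$. Corollary 2 of [9] requires $\sigma\ge\Delta(\log N)^4\lambda^{-r-1/2}$.

## 3. Proofs

We treat both theorems together by allowing $\tilde N=0$, in which case $D^*=D$. If $r>1$, then (3) also holds with exponent $1$ and with $h$ replaced by $L_K^{r-1}h$, whose norm is no larger. So we assume $0<r\le1$ and put $p=\max\{r,\frac12\}$.

In Sections 3.1 and 3.2 we assume (3)–(5) and
$$0<\lambda\le1,\qquad N\ge\max\{\lambda^{-2r-s},\lambda^{-r-1/2}\},\qquad m\ge\lambda^{-2p-s}.\tag{9}$$
Section 3.3 checks (9) for each theorem. For $f,g\in\mathcal H_K$, define
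$$\|g\|_\lambda^2=\|g\|_\rho^2+\lambda\|g\|_K^2,\qquad Z(f,g)=\frac1m\sum_{i=1}^m\big(y_i^*-f(x_i^*)\big)g(x_i^*)-\langle f^*-f,g\rangle_\rho .$$

### 3.1. Probability Estimates

The first lemma is a form of the inequality of Pinelis and Sakhanenko [13]. The hyperbolic cosine bound in its proof is also due to them.

**Lemma 1.** *Let $\xi_1,\dots,\xi_m$ be independent random vectors in a real separable Hilbert space. Suppose that $a>0$ and $\sum_i\mathbb E\|\xi_i\|^q\le q!\,a^q$ for all integers $q\ge2$. Then $\|\sum_i(\xi_i-\mathbb E\xi_i)\|\le4a\tau$ with probability at least $1-\delta/2$.*

**Proof.** Put $\eta_i=(\xi_i-\mathbb E\xi_i)/(4a)$. Since $\mathbb E\|\xi_i-\mathbb E\xi_i\|^q\le2^q\,\mathbb E\|\xi_i\|^q$, we have $\sum_i\mathbb E\|\eta_i\|^q\le q!\,2^{-q}$. Expand
$$\Big\|\sum_i\eta_i\Big\|^{2k}=\sum_{i_1,\dots,i_{2k}}\langle\eta_{i_1},\eta_{i_2}\rangle\cdots\langle\eta_{i_{2k-1}},\eta_{i_{2k}}\rangle .$$
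There are $(2k)!/\prod_iq_i!$ terms in which each index $i$ occurs $q_i$ times. Such a term has mean zero if some $q_i=1$, and mean at most $\prod_i\mathbb E\|\eta_i\|^{q_i}$ otherwise. Dividing by $(2k)!$ and summing over $k\ge0$ gives
$$\mathbb E\cosh\Big\|\sum_i\eta_i\Big\|\le\prod_i\Big(1+\sum_{q\ge2}\frac{\mathbb E\|\eta_i\|^q}{q!}\Big)\le\exp\Big(\sum_{q\ge2}2^{-q}\Big)<2.$$
By Markov's inequality, $\|\sum_i\eta_i\|>\tau$ has probability at most $2/\cosh\tau\le4\exp(-\tau)=\delta/2$. □

We apply this lemma once. The normalization of $K_x$ and the moment computation below follow Caponnetto and De Vito [14].

**Lemma 2.** *Let $\beta=8BC\tau$. With probability at least $1-\delta$, both*
$$Z(f,g)\le\beta\big(\lambda^r+\lambda^p\|f\|_K\big)\|g\|_\lambda\quad\text{for all }f,g\in\mathcal H_K\tag{10}$$
*and*
$$V:=\frac1N\sum_{i=1}^Ny_i^2\le4B^2\tau^2.\tag{11}$$

**Proof.** Put $\phi_x=(L_K+\lambda I)^{-1/2}K_x$. Then $\|\phi_x\|_K\le\lambda^{-1/2}$. Also $\mathbb E\|\phi_X\|_K^2=\mathcal N(\lambda)$, because $L_K=\mathbb E[\langle\cdot,K_X\rangle_KK_X]$ on $\mathcal H_K$. Hence, for $q\ge2$ and $(n,\alpha)\in\{(N,r),(m,p)\}$,
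$$n\,\mathbb E\Big\|\frac{\phi_X}{n\lambda^\alpha}\Big\|_K^q\le\frac{C}{(n\lambda^{2\alpha+s})(n\lambda^{\alpha+1/2})^{q-2}}\le C.\tag{12}$$
The last step uses (9) and $p+\frac12\le2p+s$.

In the Hilbert space $(\mathbb R\oplus\mathcal H_K)\otimes\mathcal H_K$, consider the independent vectors
$$\xi_i=\Big(\frac{y_i^*}{m\lambda^r},\ \frac{K_{x_i^*}}{m\lambda^p}\Big)\otimes\phi_{x_i^*}.$$
By (7), $y_i^*/m$ equals $y_i/N$ for $i\le N$ and vanishes otherwise. Thus (5) and (12) give
$$\sum_i\mathbb E\|\xi_i\|^q\le2^{q-1}(q!\,B^qC+C)\le q!\,(2BC)^q.$$
By Lemma 1, $S=\sum_i(\xi_i-\mathbb E\xi_i)$ has norm at most $\beta$ with probability at least $1-\delta/2$. The reproducing property and $\mathbb E(Y\mid X)=f^*(X)$ show that
$$Z(f,g)=\big\langle S,\ (\lambda^r,-\lambda^pf)\otimes(L_K+\lambda I)^{1/2}g\big\rangle.$$
Since $\|(L_K+\lambda I)^{1/2}g\|_K=\|g\|_\lambda$ by (2), the Cauchy–Schwarz inequality yields (10).

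The function $\cosh\sqrt z=\sum_kz^k/(2k)!$ is convex on $[0,\infty)$. With (5), this gives
$$\mathbb E\cosh\frac{\sqrt V}{2B}\le\mathbb E\cosh\frac Y{2B}\le\sum_{k\ge0}4^{-k}<2.$$
By Markov's inequality, (11) fails with probability at most $\delta/2$. □

### 3.2. Error Decomposition

We split the error at the population regularized function $f_\lambda=L_K(L_K+\lambda I)^{-1}f^*$. The following facts are standard; see [15].

**Lemma 3.** *For every $g\in\mathcal H_K$,*
$$\langle f^*-f_\lambda,g\rangle_\rho=\lambda\langle f_\lambda,g\rangle_K.\tag{13}$$
*Moreover,*
$$\|f^*-f_\lambda\|_\rho\le\lambda^r\|h\|_\rho,\qquad \lambda^p\|f_\lambda\|_K\le\lambda^r\|h\|_\rho.\tag{14}$$

**Proof.** Let $v=(L_K+\lambda I)^{-1}L_K^rh$, so that $f_\lambda=L_Kv$ and $f^*-f_\lambda=\lambda v$. Then (2) gives (13) and $\|f_\lambda\|_K=\|L_K^{1/2}v\|_\rho$. For $\mu,\theta\in[0,1]$ we have $\mu^\theta\lambda^{1-\theta}\le\mu+\lambda$. Taking $\theta=r$ and $\theta=1+r-p$ gives
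$$\frac{\lambda\mu^r}{\mu+\lambda}\le\lambda^r,\qquad \frac{\mu^{r+1/2}}{\mu+\lambda}\le\frac{\mu^{1+r-p}}{\mu+\lambda}\le\lambda^{r-p}.$$
Now (14) follows from the spectral theorem. □

**Proposition 1.** *Whenever (10) and (11) hold, and hence with probability at least $1-\delta$,*
$$\|f_{D^*,\lambda}-f^*\|_\rho\le C_0\Big(\lambda^r\tau^3+\frac m{N\sigma\sqrt\lambda}\,\tau^4\Big).\tag{15}$$

**Proof.** Write $\hat f=f_{D^*,\lambda}$, $e=\hat f-f_\lambda$ and $u_i=y_i^*-\hat f(x_i^*)$. Let $\psi(u)=\frac12\ell_\sigma'(u)$, which is $u$ clipped to $[-\sigma,\sigma]$. The optimality condition for $\hat f$ is
$$\frac1m\sum_{i=1}^m\psi(u_i)g(x_i^*)=\lambda\langle\hat f,g\rangle_K\qquad(g\in\mathcal H_K).\tag{16}$$

*Step 1: the loss controls the clipping.* For every real $u$,
$$|u-\psi(u)|=(|u|-\sigma)_+\le\frac{\ell_\sigma(u)}{2\sigma}.$$
Comparing the objective at $\hat f$ and at $0$, and using $\ell_\sigma(u)\le u^2$, we obtain
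$$\frac1m\sum_{i=1}^m|u_i-\psi(u_i)|\le\frac{\mathcal E_{D^*}(\hat f)}{2\sigma}\le\frac{\mathcal E_{D^*}(0)}{2\sigma}\le\frac{mV}{2N\sigma}=:w.\tag{17}$$

*Step 2: testing against the error.* By (16) with $g=e$, (17) and (13),
$$\frac1m\sum_{i=1}^mu_ie(x_i^*)\ge\lambda\langle\hat f,e\rangle_K-w\|e\|_K,\qquad \langle f^*-\hat f,e\rangle_\rho=\lambda\langle f_\lambda,e\rangle_K-\|e\|_\rho^2.$$
Subtracting gives
$$\|e\|_\lambda^2\le Z(\hat f,e)+w\|e\|_K.\tag{18}$$
By the definition of $Z$, we have $Z(\hat f,e)-Z(f_\lambda,e)=\|e\|_\rho^2-\frac1m\sum_ie(x_i^*)^2\le\|e\|_\rho^2$. So (18) also gives
$$\lambda\|e\|_K^2\le Z(f_\lambda,e)+w\|e\|_K.\tag{19}$$

*Step 3: a quadratic inequality.* Put $R=\beta(1+\|h\|_\rho)\lambda^r+w/\sqrt\lambda$. We apply (10) to (18) and (19), using (14) and the bounds
$$\lambda^p\|\hat f\|_K\le\lambda^r\|h\|_\rho+\sqrt\lambda\,\|e\|_K,\qquad \sqrt\lambda\,\|e\|_K\le\|e\|_\lambda.$$
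The results are, respectively,
$$\|e\|_\lambda\le R+\beta\sqrt\lambda\,\|e\|_K\qquad\text{and}\qquad\lambda\|e\|_K^2\le R\|e\|_\lambda.$$
Substituting the second into the first,
$$\|e\|_\lambda\le R+\beta\sqrt{R\|e\|_\lambda}\le R+\tfrac12\beta^2R+\tfrac12\|e\|_\lambda.$$
Thus $\|e\|_\lambda\le(2+\beta^2)R\le2\beta^2R$. Finally, by (14) and (11),
$$\|\hat f-f^*\|_\rho\le2\beta^2R+\lambda^r\|h\|_\rho\le3\beta^3(1+\|h\|_\rho)\lambda^r+4B^2\beta^2\tau^2\,\frac m{N\sigma\sqrt\lambda}.$$
Since $\beta=8BC\tau$, this implies (15). □

### 3.3. Deriving the Main Results

**Proof of Theorems 1 and 2.** In Theorem 1, $m=N=\lambda^{-2p-s}$. Condition (9) holds because $2r\le2p$ and $r+\frac12\le2p$.

In Theorem 2, $N=\lambda^{-2r-s}\ge\lambda^{-r-1/2}$ because $r+s\ge\frac12$. Also $m\ge\max\{\lambda^{-1-s},\lambda^{-2r-s}\}=\lambda^{-2p-s}$, so (9) holds again.

In both cases we work on the event of Lemma 2. If $N\ge2$, then $5(\log N)^4\ge1$. Since $\lambda\le1$, $\tau\ge1$ and $m/N\le\Delta$, the bound (15) implies (6) and (8).

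If $N=1$, then $\lambda=1$ and the terms containing $\sigma$ in (6) and (8) vanish, so we argue directly. As $\psi$ is nondecreasing, $\psi(y-z)z\le\psi(y)z\le|y||z|$ for all real $y,z$. Taking $g=\hat f$ in (16) therefore gives $\|\hat f\|_K^2\le|y_1|\,\|\hat f\|_K$. By (11),
$$\|\hat f-f^*\|_\rho\le2B\tau+\|h\|_\rho\le C_0\tau^4.\qquad\square$$

## 4. Discussion

The deviation bound (10) plays the role of the estimates for $\mathcal C_{D,\lambda}$ and $\mathcal G_{D,\lambda}$ that [9] quotes from earlier work. The main simplification lies in the passage from that bound to the theorems.

| Ingredient in [9] | Replacement here |
|---|---|
| Representation through an empirical inverse, with a three-term operator decomposition | The optimality condition tested against the error, (18) |
| Product bound for $\mathcal B_{D,\lambda}$ (second order decomposition) and the Cordes inequality | Dropping a sum of squares, (19), and solving a scalar quadratic inequality |
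| A priori bound on the norm of the estimator and a maximal inequality for the labels | The bound (17), which involves only the mean square of the labels |
| Separate supervised and semi-supervised derivations | One proposition under condition (9) |

Inequalities like (19) are familiar from the stability analysis of kernel methods [2]. The norm $\|\cdot\|_\lambda$ is also standard; see [4] for a recent use in M-estimation. Here, pairing (19) with (18) produces the factor $2+\beta^2$, a scalar counterpart of the operator product bound of [10,11]. Because $\beta$ need not be small, the proof covers every sample size and every confidence level.

The gain in Remarks 1 and 2 comes from (17). Bounding each residual through $\|\hat f\|_K$, as in [9], costs a factor $\lambda^{-1}$. Bounding the average clipping error by the empirical loss avoids that factor.

## References

1. Huber, P.J. Robust estimation of a location parameter. *Ann. Math. Stat.* **1964**, *35*, 73–101.
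2. Christmann, A.; Steinwart, I. Consistency and robustness of kernel-based regression in convex risk minimization. *Bernoulli* **2007**, *13*, 799–819.
3. Feng, Y.; Wu, Q. A statistical learning assessment of Huber regression. *J. Approx. Theory* **2022**, *273*, 105660.
4. Kalogridis, I. Generalized nonparametric regression in reproducing kernel Hilbert spaces: Consistency and rates of convergence. *arXiv* **2026**, arXiv:2606.22993.
5. Caponnetto, A.; Yao, Y. Cross-validation based adaptation for regularization operators in learning theory. *Anal. Appl.* **2010**, *8*, 161–183.
6. Blanchard, G.; Krämer, N. Optimal learning rates for kernel conjugate gradient regression. *arXiv* **2010**, arXiv:1009.5839.
7. Chang, X.; Lin, S.B.; Zhou, D.X. Distributed semi-supervised learning with kernel ridge regression. *J. Mach. Learn. Res.* **2017**, *18*(46), 1–22.
8. Guo, X.; Hu, T.; Wu, Q. Distributed minimum error entropy algorithms. *J. Mach. Learn. Res.* **2020**, *21*(126), 1–31.
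9. Wang, Y.; Wang, B.; Peng, C.; Li, X.; Yin, H. Huber regression analysis with a semi-supervised method. *Mathematics* **2022**, *10*, 3734.
10. Lin, S.B.; Guo, X.; Zhou, D.X. Distributed learning with regularized least squares. *J. Mach. Learn. Res.* **2017**, *18*(92), 1–31.
11. Guo, Z.C.; Lin, S.B.; Zhou, D.X. Learning theory of distributed spectral algorithms. *Inverse Probl.* **2017**, *33*, 074009.
12. Mourtada, J.; Rosasco, L. An elementary analysis of ridge regression with random design. *arXiv* **2022**, arXiv:2203.08564.
13. Pinelis, I.F.; Sakhanenko, A.I. Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.* **1986**, *30*, 143–148.
14. Caponnetto, A.; De Vito, E. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* **2007**, *7*, 331–368.
15. Smale, S.; Zhou, D.X. Learning theory estimates via integral operators and their approximations. *Constr. Approx.* **2007**, *26*, 153–172.
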